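# Differentially Private Aggregation in the Shuffle Model: The Price of Almost a Single Message

Claude

*Autonomous unpublished manuscript*

## Abstract

In the shuffle model, $n$ users can privately sum real numbers with nearly the error of the Laplace mechanism while sending $1+o(1)$ messages each. We ask how close such protocols can come to the smaller mean squared error $V_\varepsilon$ of the staircase mechanism, the optimal $\varepsilon$-private additive noise in the central model. We consider one-round protocols in which users run a common randomizer with private coins, for fixed $\varepsilon$, large $n$ and $\delta\le 1/n$. For all $\zeta$ below a constant, error $V_\varepsilon+\zeta$ requires $1+\Omega(\min\{1,\mu^*\})$ expected messages per user, where
$$\mu^*=\frac{1}{\sqrt{\zeta n}}\left(\frac{\log n}{\zeta}+\log\frac1\delta\right).$$
Any constant message budget below two forces an excess error of $\Omega(n^{-1/3})$. The analyzer and the message length are unrestricted. Both bounds persist if a helper with no input may add messages. With such a helper, we give a protocol that matches the first bound up to a constant factor whenever $\mu^*\le1$.

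## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) limits what a computation reveals about any one participant. One of its most studied tasks is *real summation*: user $i$ holds $x_i\in[0,1]$, and an analyst wants $\sum_i x_i$ with small worst-case mean squared error (MSE).

In the *central* model, a trusted curator adds noise to the sum. Laplace noise gives MSE $2/\varepsilon^2$. The best $\varepsilon$-DP noise is the *staircase* distribution (Geng and Viswanath, 2016), whose variance is
$$V_\varepsilon=\frac{(b(1+b)/2)^{2/3}+b}{(1-b)^2},\qquad b=e^{-\varepsilon}.$$
This is about $1.92$ at $\varepsilon=1$, and it decays exponentially in $\varepsilon$.

The *shuffle* model (Bittau et al., 2017; Cheu et al., 2019; Erlingsson et al., 2019) replaces the curator by an anonymous channel. With one message per user, the best MSE is $\tilde\Theta(n^{1/3})$ (Balle et al., 2019). Ghazi, Kumar, Manurangsi, Pagh and Sinha (2021) showed that $1+o(1)$ expected messages bring the MSE arbitrarily close to $2/\varepsilon^2$. They asked whether the gain of the staircase mechanism for large $\varepsilon$ is also available. Harrison and Manurangsi (2025) obtained MSE $O(V_\varepsilon)$ for $\varepsilon\ge2$ with several messages per user.

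The strongest improvement one could hope for is the staircase error itself with $1+o(1)$ messages. We show that this is impossible, and we quantify the cost of approaching it.

Our model is that of Ghazi et al. (2021): there is one round, and all users run the same randomizer with private coins. We also allow an optional *helper*, a trusted participant who has no input and may send any random collection of messages. A protocol has *overhead* $\mu\ge0$ if, on every dataset, the expected total number of messages is at most $(1+\mu)n$. Let
$$\mu^*=\frac{1}{\sqrt{\zeta n}}\left(\frac{\log n}{\zeta}+\log\frac1\delta\right).$$

**Theorem 1.** *For every $\varepsilon>0$ there are $c,\zeta_0,n_0>0$ such that the following holds for $n\ge n_0$, $0<\delta\le1/n$ and $0<\zeta\le\zeta_0$. Every $(\varepsilon,\delta)$-DP real summation protocol with MSE at most $V_\varepsilon+\zeta$, with or without a helper, has overhead at least $c\min\{1,\mu^*\}$.*

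A polynomial gap from the central model remains for every constant budget below two messages.

**Theorem 2.** *Fix $\varepsilon>0$ and $\gamma\in(0,1)$. For large $n$ and $\delta\le1/n$, every $(\varepsilon,\delta)$-DP real summation protocol with overhead $1-\gamma$, with or without a helper, has MSE at least $V_\varepsilon+\Omega_{\varepsilon,\gamma}(n^{-1/3})$.*

In both theorems the analyzer may be biased and nonlinear, and messages may be arbitrarily long. With a helper, Theorem 1 is tight in $n$, $\zeta$ and $\delta$ simultaneously.

**Theorem 3.** *Fix $\varepsilon>0$ and $k\in\mathbb N$. For all $n\ge2$ and $\zeta,\delta\in(0,1/2]$, there is an $(\varepsilon,\delta)$-DP protocol with a helper whose MSE is at most $V_\varepsilon+\zeta$. Each user sends exactly $k$ messages of $\frac1{2k}\log_2(n/\zeta)+O(1)$ bits. The expected number of helper messages is*
$$O\left(\Big(\frac n\zeta\Big)^{1/(2k)}\Big(\frac{\log(n/\zeta)}{\zeta}+\log\frac1\delta\Big)\right).$$
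*In particular, for $k=1$ the overhead is $O(\mu^*)$ whenever $\mu^*\le1$.*

The helper could be the shuffler, which is already trusted, or one designated user. Solving Theorems 1 and 3 for $\zeta$ gives the following.

**Corollary 4.** *Fix $\varepsilon>0$ and $a\ge1$, and let $\delta=n^{-a}$. There is a constant $C$ such that, for large $n$ and $C\log n/\sqrt n\le\mu\le1/C$, the least MSE of an $(\varepsilon,\delta)$-DP protocol with a helper and overhead $\mu$ is*
$$V_\varepsilon+\Theta\left(\Big(\frac{\log n}{\mu\sqrt n}\Big)^{2/3}\right).$$

For such $\delta$, Theorem 3 gives excess error $n^{-1/3}\log n$ with $1+o(1)$ messages per user, and $n^{-3/5}\log n$ with $2+o(1)$. Thus, when a helper is allowed, neither the exponent $1/3$ nor the threshold of two messages in Theorem 2 can be improved. We do not prove a matching upper bound without a helper, where the true cost may be higher.

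### 1.1 Technical Overview

The quantity $n\mu^*$ is a product of two factors. The messages must distinguish about $\sqrt{n/\zeta}$ input values, and each value must be covered by about $\zeta^{-1}\log n+\log(1/\delta)$ additional messages.

**Stability of the Staircase.** We prove that the excess variance of a private noise density controls its distance from the staircase (Lemma 7). Under a slowly varying prior on datasets, this applies to the error of an arbitrary protocol. Excess MSE $\zeta$ then has two consequences. The steps of the error density are blurred over a width of only $O(\sqrt\zeta)$. Away from the steps, the density is flat up to total mass $O(\zeta)$.

**Sharp Steps Need Precise Messages.** Suppose that a user's messages determine a uniformly random input only to within $\ell$. Summed over the users, this uncertainty blurs the error at scale $\ell\sqrt n$, whatever the analyzer does. Hence $\ell=O(\sqrt{\zeta/n})$. When most users send one message, the message space therefore splits into about $1/\ell$ buckets, one for each input value.

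**Flat Steps Leave No Room for a Histogram.** If the buckets receive few additional messages, their sizes form an accurate histogram. We show that such a histogram would leave slack in a privacy constraint that the staircase meets with equality. The argument picks a neighboring dataset adaptively, favoring the buckets with the least noise. The freedom to choose among polynomially many buckets yields the factor $\log n$.

### 1.2 Related Work

**Summation in the Shuffle Model.** The closest work is Ghazi et al. (2021). For error within a factor $1+\zeta$ of Laplace, their overhead is $\tilde O(\zeta^{-3/2}\log(1/\delta)/\sqrt n)$. Theorem 1 has the same powers of $\zeta$ and $n$, but its benchmark is $V_\varepsilon$, so it makes no claim about the cost of matching Laplace. Our protocol borrows their idea of flooding the histogram with messages that cancel in the sum. Randomized rounding and splitting into digits appear in Balle et al. (2020). A shuffler that inserts dummies is part of the augmented model of Murakami et al. (2025). Feldman et al. (2026) study how many dummies are needed to mask batch counts.

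**Lower Bounds.** The single-message bound of Balle et al. (2019) uses uniform inputs and the posterior variance of each user's input, which is also the starting point of Lemma 12. Asi et al. (2024) decode tuples of messages to show that unbiased, order-optimal summation in $d$ dimensions needs $\Omega(\min\{n\varepsilon^2,d\}/\log n)$ messages. For scalars this gives no constraint. We know of no earlier lower bound on the excess over $V_\varepsilon$ for general protocols with more than one expected message.

**Optimal Noise.** Kulesza et al. (2025) extended the optimality of staircase noise to arbitrary norms. Lemma 7 is a quantitative one-dimensional result, proved by a level-set rearrangement in the spirit of this line of work. We also use three standard devices: averaging over a wide prior to make the error nearly independent of the data (cf. Bhaskara et al., 2012), the random-sign decomposition behind the Kolmogorov–Rogozin inequality, and group privacy.

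### 1.3 Organization

Section 2 fixes notation, and Section 3 gives the protocol. Section 4 develops the structure of nearly optimal protocols, from which Section 5 derives the lower bounds. Section 6 lists open questions. Three analytic proofs are in the Supplementary Material (SM).

## 2 Preliminaries and Notation

Logarithms are natural unless marked. Implicit constants may depend on $\varepsilon$, and in Section 3 on $k$. Other dependence is shown by a subscript. We write $V=V_\varepsilon$, and $\mathbf 1_i$ for the $i$th standard basis vector.

**Differential Privacy.** Two datasets are *neighbors* if they differ in one user's input.

**Definition 5.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in S]\le e^\varepsilon\Pr[\mathcal M(X')\in S]+\delta$ for all neighbors $X,X'$ and events $S$.

The same inequality then holds for expectations of $[0,1]$-valued functions. For datasets differing in $j$ inputs, iteration gives *group privacy*:
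$$\Pr[\mathcal M(X)\in S]\le e^{j\varepsilon}\Big(\Pr[\mathcal M(X')\in S]+\frac{\delta}{e^\varepsilon-1}\Big).$$

**Shuffle DP Model.** A user with input $x$ sends a finite random multiset $R(x)$ of messages. The users and the helper have independent coins. The *transcript* $T$ is the multiset union of all messages, and it must be $(\varepsilon,\delta)$-DP. The analyzer outputs $\mathcal A(T)$. We regard its coins as an independent part of $T$. Spaces are standard Borel and maps are measurable.

**The Staircase.** Let
$$\theta=\frac{(b(1+b)/2)^{1/3}-b}{1-b}\in(0,\tfrac12),\qquad \theta_j=\theta+j,\qquad \sigma(z)=(1-b)\sum_{j\ge0}b^j\,\mathbf 1[|z|\le\theta_j].$$
Thus $\sigma=1$ on $[-\theta,\theta]$, and $\sigma(z)=b^j$ for $\theta_{j-1}<|z|\le\theta_j$. Let $d(z)=\min_j\big||z|-\theta_j\big|\le\frac12$ be the distance to the nearest step.

Under the weights $(1-b)b^j$, the variable $\theta_j$ has mean $m=(b(1+b)/2)^{1/3}/(1-b)$. Its variance is $b/(1-b)^2=V-m^2$, and its third central moment is $b(1+b)/(1-b)^3=2m^3$. Its second and third moments are therefore $V$ and $3mV$, that is,
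$$\sum_{j\ge0}b^j(\theta_j^2-V)=0,\qquad\sum_{j\ge0}b^j\int_{-\theta_j}^{\theta_j}(z^2-V)\,dz=0.\tag{1}$$
The second identity says that the density proportional to $\sigma$ has variance $V$.

## 3 Protocol Description

Let $q=\lceil(\sqrt{n/\zeta}+1)^{1/k}\rceil$ and $\Delta=q^k-1$. The alphabet is $\Sigma=\{0,\dots,k-1\}\times\{0,\dots,q-1\}$, and the symbol $(t,a)$ has value $v_{(t,a)}=aq^t$. Write $\mathrm{rd}(\cdot)$ for unbiased randomized rounding to an adjacent integer. Set
$$\eta=\frac{\zeta\varepsilon}{8k},\qquad\varepsilon_1=\varepsilon-2k\eta,\qquad\lambda=\frac\varepsilon8,\qquad L=\Big\lceil\frac2\eta\log\frac{2kq}\zeta\Big\rceil.$$

Let $\sigma_1$ be the staircase function for $\varepsilon_1$. Let $\mathcal D$ be the distribution on $\mathbb R\times\mathbb Z^\Sigma$ with density proportional to $e^{-\eta\|\mathbf w\|_1}(F_1+F_2)$, where
$$F_1(z,\mathbf w)=\mathbf 1[\|\mathbf w\|_\infty\le L]\,\sigma_1(z),\qquad F_2(z,\mathbf w)=\frac{e^\varepsilon}\lambda\exp\Big(-\lambda|z|-\lambda\big|\|\mathbf w\|_\infty-L\big|\Big).$$
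The rare component $F_2$ gives up some accuracy so that the tail of $\mathbf w$ can fall quickly. This is why $\log(1/\delta)$ is not multiplied by $1/\zeta$ in Theorem 3. The integer $M$ below is chosen in the proof.

> **Algorithm 1.**
>
> *User with input $x$:* write $\mathrm{rd}(\Delta x)=\sum_{t<k}a_tq^t$ in base $q$, and send $(t,a_t)$ for each $t<k$.
>
> *Helper:* sample $(Z,\mathbf W)\sim\mathcal D$. Send $(M+W_y)_+$ copies of each $y\in\Sigma$. Send one specially tagged message of value $\mathrm{rd}(\Delta Z)-\sum_yv_y(M+W_y)_+$.
>
> *Analyzer:* add the values of all messages and divide by $\Delta$.

### 3.1 Error, Communication and Privacy: Proof of Theorem 3

**Error.** Let $\mathbf W^0$ have mass proportional to $e^{-\eta\|\mathbf w\|_1}$. A union bound gives $\Pr[\|\mathbf W^0\|_\infty>L/2]\le2kqe^{-\eta L/2}\le\zeta$, and also $e^{-\lambda L/2}\le\zeta$. Hence
$$\mathbb E\int F_1(z,\mathbf W^0)\,dz=\Omega(1),\qquad\mathbb E\int F_2(z,\mathbf W^0)\,dz=O(\zeta).$$
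So $Z$ is a mixture of staircase noise for $\varepsilon_1$ and, with weight $O(\zeta)$, Laplace noise of scale $1/\lambda$. It follows that $\mathbb EZ^2\le V_{\varepsilon_1}+O(\zeta)=V+O(\zeta)$. The helper's symbols cancel in the sum, and rounding adds variance at most $(n+1)/(4\Delta^2)\le\zeta$. Dividing $\zeta$ by a constant at the outset gives MSE at most $V+\zeta$.

**Communication.** Only $F_2$ contributes when $\|\mathbf w\|_\infty>L$, so $\Pr[\|\mathbf W\|_\infty>L+t]=O(e^{-\lambda t})$. Choose $M=L+O(\log(1/\delta))$ with $\Pr[\|\mathbf W\|_\infty>M]\le\delta/(1+e^\varepsilon)$. The helper then sends $O(qM)$ messages in expectation, as claimed.

**Privacy.** Let $|z-z'|\le1$ and $\|\mathbf w-\mathbf w'\|_\infty\le1$, and use primes for evaluation at $(z',\mathbf w')$. We always have $F_2\le e^{2\lambda}F_2'$.

- If $\|\mathbf w\|_\infty\ne L$, then $F_1\le e^{\varepsilon_1}F_1'$.
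- If $\|\mathbf w\|_\infty=L$, then $F_1\le e^{\varepsilon-\lambda|z|}=\lambda F_2$, so $F_1+F_2\le e^{3\lambda}F_2'$.

Since $3\lambda\le\varepsilon_1$, both cases give $F_1+F_2\le e^{\varepsilon_1}(F_1'+F_2')$.

It suffices to prove privacy with respect to the rounded inputs. Let $\mathbf u$ be the histogram of the users' symbols. One user changes $\mathbf u$ by at most $1$ in $\ell_\infty$ and $2k$ in $\ell_1$, and changes $\langle\mathbf v,\mathbf u\rangle$ by at most $\Delta$. Therefore the pair $(\langle\mathbf v,\mathbf u\rangle+\Delta Z,\ \mathbf u+\mathbf W)$ is $\varepsilon$-DP.

When $\|\mathbf W\|_\infty\le M$, the transcript consists of the counts $u_y+W_y+M$ and the tagged value
$$\mathrm{rd}(\langle\mathbf v,\mathbf u\rangle+\Delta Z)-\sum_yv_y(u_y+W_y+M).$$
So the transcript is within total variation distance $\delta/(1+e^\varepsilon)$ of a post-processing of that pair. It is therefore $(\varepsilon,\delta)$-DP. ∎

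## 4 Structure of Nearly Optimal Protocols

This section shows that a nearly optimal protocol reveals little besides the sum (Section 4.3), although its single messages identify their inputs precisely (Section 4.4).

### 4.1 Standing Assumptions and a Slowly Varying Prior

Fix an $(\varepsilon,\delta)$-DP protocol with MSE at most $V+\zeta$ and overhead $\mu\le1$. Throughout this section and the SM we assume that
$$\delta\le1/n,\qquad n^{-2/5}\le\zeta\le2\zeta_0,\qquad 1/\zeta\in\mathbb N.\tag{2}$$
Here $\zeta_0$ is a sufficiently small constant depending only on $\varepsilon$, and $n$ is sufficiently large. Put
$$b'=be^{-\zeta},\qquad J=\lceil\zeta^{-1}\log n\rceil,\qquad K=\lceil n^{1/4}\rceil,\qquad\mathcal G=\{\zeta,2\zeta,\dots,1\}.$$

An *experiment* runs the protocol on a random dataset of the following form.

- There are disjoint *blocks* of $2J$ users, and block $i$ has a value $a_i\in[0,1]$. There is one *grid block* for each value in $\mathcal G$. There are at most $K$ further blocks, called *probe blocks*.
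- In block $i$, the first $h_i$ users hold $a_i$ and the others hold $0$. The $h_i$ are independent, with $\Pr[h_i=t]\propto e^{-\zeta|t-J|}$ on $\{0,\dots,2J\}$.
- The remaining users are *free*. Their inputs are independent of $\mathbf h$.

By (2), at least $n/2$ users are free. From now on $Z$ denotes the error, namely $\mathcal A(T)$ minus the true sum. It satisfies $\mathbb EZ^2\le V+\zeta$.

**Lemma 6.** *In every experiment, for each block $i$ and each $[0,1]$-valued function $\phi$,*
$$\mathbb E\,\phi(T,Z\pm a_i,\mathbf h\mp\mathbf 1_i)\ge b'\,\mathbb E\,\phi(T,Z,\mathbf h)-2/n.$$

*Proof.* Condition on the free inputs. Then $Z$ is a function of $(T,\mathbf h)$, and replacing $\mathbf h$ by $\mathbf h-\mathbf 1_i$ increases it by $a_i$. So we may write $\phi=\phi(T,\mathbf h)$. Let $\pi$ be the law of $\mathbf h$, and let $\mathbb E_{\mathbf h}$ denote expectation on the corresponding dataset. Then
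$$\mathbb E\,\phi(T,\mathbf h-\mathbf 1_i)\ge\sum_{\mathbf h:\,0\le h_i<2J}\pi(\mathbf h+\mathbf 1_i)\,\mathbb E_{\mathbf h+\mathbf 1_i}\phi(T,\mathbf h)\ge b'\sum_{\mathbf h:\,0\le h_i<2J}\pi(\mathbf h)\,\mathbb E_{\mathbf h}\phi(T,\mathbf h)-\delta.$$
The omitted terms have total mass $\Pr[h_i=2J]\le e^{-\zeta J}\le1/n$. The other sign is symmetric. ∎

### 4.2 Stability of the Staircase

The next inequality is the basis of both lower bounds. Its proof, and that of Lemma 8, are in the SM.

**Lemma 7.** *Let $p:\mathbb R\to(0,\infty)$ satisfy $\int(1+z^2)p<\infty$, and suppose that $p(z')\ge bp(z)$ whenever $|z-z'|\le1$. Then $H=\sup p$ is finite, and*
$$\int(z^2-V)\,p(z)\,dz\ \ge\ \theta\int d(z)\,|p(z)-H\sigma(z)|\,dz.$$

**Lemma 8.** *In every experiment there is $H=\Theta(1)$ such that, for all intervals $U$:*

*(a) $\Pr[Z\in U]=O(|U|+\zeta)$.*

*(b) If $d\ge\tau>0$ on $U$, then $\big|\Pr[Z\in U]-H\int_U\sigma\big|=O(\zeta/\tau)$.*

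Let $I=[-\theta/4,\theta/4]$ and $I^+=I+[-\zeta,\zeta]$. By Lemma 8(b), there is a constant $\rho>0$ such that $\Pr[Z\in I]\ge\rho$ in every experiment. For a shift that carries $I$ across a step, Lemma 6 can be reversed.

**Lemma 9.** *Let $a\in\mathcal G\cap[3/4,1]$, and let $\psi$ be a $[0,1]$-valued function of $T$ and the counts of the probe blocks. Then*
$$\mathbb E\big[\mathbf 1[Z+a\in I^+]\,\psi\big]\le b'\,\mathbb E\big[\mathbf 1[Z\in I]\,\psi\big]+O(\zeta).$$

*Proof.* For $\zeta\le\theta/4$, the interval $I^+-a$ lies in $[-1-\theta/2,-1/2]$, where $\sigma=b$ and $d=\Omega(1)$. On $I$ we have $\sigma=1$ and $d=\Omega(1)$. Lemma 8(b) therefore gives
$$\Pr[Z+a\in I^+]\le b'\Pr[Z\in I]+O(\zeta).$$
Lemma 6, applied to the grid block of value $a$, gives
$$\mathbb E\big[\mathbf 1[Z+a\in I^+](1-\psi)\big]\ge b'\,\mathbb E\big[\mathbf 1[Z\in I](1-\psi)\big]-2/n.$$
Subtract the second inequality from the first. ∎

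### 4.3 Little Besides the Sum Is Revealed

On the event $Z\in I$, one user affects the transcript by only $O(\zeta)$, even though $\varepsilon$ is a constant.

**Lemma 10.** *Suppose two experiments differ only in one free user, who holds $0$ in the first and $x\in[3/4,1]$ in the second. For every set $S$ of transcripts,*
$$\Pr\nolimits_1[Z\in I,\ T\in S]\le\Pr\nolimits_2[Z\in I,\ T\in S]+O(\zeta).$$

*Proof.* Let $a$ be the least grid value with $a\ge x$. Privacy, applied for each setting of the other inputs, gives
$$b\Pr\nolimits_1[Z\in I,\ T\in S]-\delta\le\Pr\nolimits_2[Z+x\in I,\ T\in S]\le\Pr\nolimits_2[Z+a\in I^+,\ T\in S].$$
Now apply Lemma 9 with $\psi=\mathbf 1[T\in S]$. ∎

Considering many values at once gains a logarithm.

**Lemma 11.** *There is a constant $c_1>0$ such that the following holds for $\Lambda=c_1\zeta^{-1}\log n$. Consider an experiment with probe blocks $1,\dots,K$ whose values are all within $\zeta$ of some $a\in\mathcal G\cap[3/4,1]$. Let $N_1,\dots,N_K$ be any real functions of $T$, and put $W_i=N_i-h_i$. Then the event*
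$$\mathcal E=\Big\{\min_iW_i\ge-\Lambda\ \text{ and }\ \frac1K\sum_iW_i\le\Lambda\Big\}$$
*fails with probability at least $\rho/2$.*

*Proof.* Let $\beta=\zeta/(8c_1)$. We take $\zeta_0\le4c_1$, so that $\beta\le1$. Define
$$g_i=e^{-\beta(W_i+\Lambda)},\qquad G=\sum_ig_i,\qquad\phi_i=\frac{g_i}{1+G}.$$
Replacing $\mathbf h$ by $\mathbf h-\mathbf 1_i$ multiplies $g_i$ by $e^{-\beta}$. It therefore changes $\phi_i$ to
$$\phi_i'=\frac{\phi_i}{1+(e^\beta-1)(1-\phi_i)}\le\phi_i.$$
In particular, $\psi=\sum_i\phi_i'$ lies in $[0,1]$. Apply Lemma 6 to each probe block, and then Lemma 9 once:
$$\begin{aligned}
b'\,\mathbb E\Big[\mathbf 1[Z\in I]\sum_i\phi_i\Big]-\frac{2K}n&\le\sum_i\mathbb E\big[\mathbf 1[Z+a_i\in I]\,\phi_i'\big]\\
&\le\mathbb E\big[\mathbf 1[Z+a\in I^+]\,\psi\big]\\
&\le b'\,\mathbb E\big[\mathbf 1[Z\in I]\,\psi\big]+O(\zeta).
\end{aligned}$$
Since $K/n\le\zeta$, we obtain, with a constant that does not depend on $c_1$,
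$$\mathbb E\Big[\mathbf 1[Z\in I]\sum_i(\phi_i-\phi_i')\Big]=O(\zeta).\tag{3}$$

The integrand in (3) is nonnegative. On $\mathcal E$ every $g_i$ is at most $1$, so $\phi_i\le1/2$ and
$$\phi_i'\le\frac{\phi_i}{1+\beta/2}\le(1-\beta/3)\phi_i.$$
On $\mathcal E$, Jensen's inequality also gives $G\ge Ke^{-2\beta\Lambda}=Kn^{-1/4}\ge1$, so $\sum_i\phi_i\ge1/2$. Hence $\sum_i(\phi_i-\phi_i')\ge\beta/6$ on $\mathcal E$.

Now (3) yields $\Pr[Z\in I,\ \mathcal E]=O(\zeta/\beta)=O(c_1)$. Choose $c_1$ to make this at most $\rho/2$, and recall that $\Pr[Z\in I]\ge\rho$. ∎

### 4.4 Decoding Single Messages

Let $X$ be uniform on $[0,1]$ and $Y=R(X)$. Let $f(Y)$ be a median of the conditional law of $X$ given $Y$, taking a version of $f$ defined on all multisets. The following lemma, proved in the SM, is where the sharpness of the steps is used.

**Lemma 12.** *(a) $\Pr[|X-f(Y)|\ge1/8]=O(1/n)$.*

*(b) For every $\alpha\in(0,1)$ and $n\ge n_0(\varepsilon,\alpha)$, there is $\ell=O(\sqrt{\zeta/(\alpha n)})$ such that $\Pr[|X-f(Y)|>\ell]\le\alpha$.*

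**Lemma 13.** *For every $\alpha\in(0,1)$ and $n\ge n_0(\varepsilon,\alpha)$, there are $\ell=O_\alpha(\sqrt{\zeta/n})$, an input $x_0$, and sets of messages $B_x$ for $x\in[3/4,1]$, with the following properties.*

*(i) Each message belongs to $B_x$ for a set of $x$ of measure at most $2\ell$.*

*(ii) Say that a user with input $x$ **hits** if it sends exactly one message and that message lies in $B_x$. Call $x$ **good** if this has probability at least $1-\mu-2\alpha$. The good inputs have measure at least $1/8$.*

*(iii) The helper and $n$ users holding $x_0$ together send $O(\mu n+1)$ messages in $\bigcup_xB_x$ in expectation.*

*Proof.* Take $\ell$ from Lemma 12(b) with $\alpha/16$ in place of $\alpha$. For large $n$ we have $\ell\le1/32$. Put $B_x=\{y:|f(\{y\})-x|\le\ell\}$, which gives (i).

For (ii), discard from $[3/4,1]$ every $x$ with $\Pr[|x-f(R(x))|>\ell]>\alpha$ or $|x-f(\emptyset)|\le\ell$. By Markov's inequality, the discarded set has measure at most $1/16+2\ell\le1/8$. Each remaining $x$ has $\Pr[R(x)=\emptyset]\le\alpha$, so
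$$\Pr[|R(x)|\ge2]\le\mathbb E(|R(x)|-1)_+\le\mu+\alpha.$$
A user who does not hit either sends at least two messages or has $|x-f(R(x))|>\ell$. Thus $x$ is good.

For (iii), the set of $x\in[0,1/2]$ with $|x-f(\emptyset)|\ge1/8$ has measure at least $1/4$. By Lemma 12(a), it contains an $x_0$ with $\Pr[|x_0-f(R(x_0))|\ge1/8]=O(1/n)$. This event includes sending nothing. It also includes sending a single message in $\bigcup_xB_x$. So only $O(1)$ of the $n$ users do either, in expectation. The message budget then gives
$$n\,\mathbb E(|R(x_0)|-1)_++\mathbb E[\text{number of helper messages}]\le\mu n+O(1).$$
Since $t\le2(t-1)$ for $t\ge2$, this also bounds the contribution of users who send several messages. ∎

## 5 Counting Messages

Let $N_x$ be the number of messages of $T$ that lie in $B_x$.

### 5.1 Fewer Than Two Messages: Proof of Theorem 2

Suppose the MSE is at most $V+cn^{-1/3}$, for a small constant $c$ depending on $\varepsilon$ and $\gamma$. For large $n$, we can choose $\zeta\in[cn^{-1/3},2cn^{-1/3}]$ satisfying (2). Apply Lemma 13 with $\mu=1-\gamma$ and $\alpha=\gamma/4$. A user with a good input then hits with probability at least $\gamma/2$.

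Consider the experiment with no probe blocks in which all free users hold $0$. It produces at most $2n$ messages in expectation. By Lemma 13(i) and (ii), some good $x$ has $\mathbb EN_x\le32\ell n$.

Switch $j=\lfloor c_2/\zeta\rfloor$ free users from $0$ to $x$, where $c_2>0$ is a small constant depending only on $\varepsilon$. After the switch, a Chernoff bound gives $\Pr[N_x<\gamma j/4]=o(1)$. Applying Lemma 10 $j$ times shows that, before the switch,
$$\Pr[Z\in I,\ N_x<\gamma j/4]\le o(1)+O(c_2)\le\rho/2.$$
Since $\Pr[Z\in I]\ge\rho$, we get $32\ell n\ge\mathbb EN_x\ge\rho\gamma j/8$. This says that $\sqrt{\zeta n}=\Omega_\gamma(1/\zeta)$, or $\zeta^3n=\Omega_\gamma(1)$. That is false for small enough $c$. ∎

### 5.2 The Optimal Overhead: Proof of Theorem 1

Replace $\zeta$ by $\max\{\zeta,n^{-1/3}\}$, and then round it up to the reciprocal of an integer. This ensures (2) and changes $\min\{1,\mu^*\}$ by at most a constant factor.

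Let $\alpha>0$ be a small constant depending only on $\varepsilon$. If $\mu>\alpha$ we are done, so assume $\mu\le\alpha$ and apply Lemma 13. A user with a good input misses with probability at most $3\alpha$. The expected number of messages it sends other than a hit is at most $(1+\alpha)-(1-3\alpha)=4\alpha$.

Since $\ell n=O_\alpha(\sqrt{\zeta n})$, it suffices to prove
$$\ell\mu n=\Omega(\zeta^{-1}\log n)\qquad\text{and}\qquad\ell\mu n=\Omega(\log(1/\delta)).\tag{4}$$

**Choosing the Probes.** Let $\nu(x)$ be the expected number of messages in $B_x$ sent in total by:

- the helper and $n$ users holding $x_0$;
- $2J$ users holding each grid value;
- $2J(1/\zeta+K)$ users holding $0$.

By Lemma 13(i) and (iii), $\int\nu=O(\ell(\mu n+JK/\zeta))$. By Markov's inequality, a set of good inputs of measure at least $1/16$ satisfies
$$\nu(x)=O(\ell(\mu n+JK/\zeta)).$$
Some cell $[a-\zeta,a]$ with $a\in\mathcal G\cap[3/4,1]$ contains a subset $P$ of these inputs of measure at least $\zeta/16$.

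Draw $a_1,\dots,a_K$ independently and uniformly from $P$. A fixed message lies in $B_{a_i}$ with probability at most $32\ell/\zeta$. We can therefore fix values for which
$$\sum_{i\ne i'}\mathbb E\big[\text{number of messages of }R(a_{i'})\text{ in }B_{a_i}\big]\le64K^2\ell/\zeta.$$

**The First Bound in (4).** Run the experiment with these probe values and with all free users holding $x_0$. Write
$$W_i=N_{a_i}-h_i=C_i-M_i.$$
Here $M_i$ counts the misses among the first $h_i$ users of probe block $i$, and $C_i$ counts the messages in $B_{a_i}$ other than those users' hits. The messages counted by $C_i$ come from the senders covered by $\nu$, from other probe blocks, or from those misses. Hence
$$\mathbb E\Big[\frac1K\sum_iC_i\Big]\le O\big(\ell\mu n+\ell JK/\zeta\big)+8\alpha J=O(\ell\mu n+\alpha J).\tag{5}$$
The last step holds for large $n$ because $\ell K/\zeta=O_\alpha(K/\sqrt{\zeta n})=O_\alpha(n^{-1/20})$.

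Each $M_i$ is stochastically dominated by $\mathrm{Bin}(2J,3\alpha)$, and $\Lambda\ge c_1J/2$. For small $\alpha$ it follows that
$$\Pr[M_i>\Lambda]\le(6e\alpha J/\Lambda)^\Lambda\le e^{-J}\le1/n.$$
Lemma 11 now implies that $\frac1K\sum_iC_i>\Lambda$ with probability at least $\rho/2-K/n\ge\rho/4$. So the left side of (5) is at least $\rho c_1J/8$. The implicit constant in (5) does not depend on $\alpha$. For small $\alpha$ we conclude that $\ell\mu n=\Omega(J)$.

**The Second Bound in (4).** Consider the dataset in which everyone holds $x_0$. By Lemma 13, some good $x$ has $\mathbb EN_x=O(\ell(\mu n+1))$. Let $j=\min\{n,\lfloor\log(1/\delta)/(2\varepsilon)\rfloor\}$, which tends to infinity with $n$. If $j$ users switch to $x$, then for small $\alpha$,
$$\Pr[N_x<j/2]\le2^j(3\alpha)^{j/2}\le e^{-2\varepsilon j}.$$
By group privacy, the same event has probability at most $e^{-\varepsilon j}+\sqrt\delta/(e^\varepsilon-1)\le1/2$ before the switch. Hence $\ell(\mu n+1)=\Omega(j)$. Since $\ell=o(1)$ and $\mu\le1$, this rules out $j=n$ and gives $\ell\mu n=\Omega(\log(1/\delta))$. ∎

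## 6 Conclusions

For fixed $\varepsilon$ and $\delta\le1/n$, a common randomizer whose message budget is a constant below two cannot bring the MSE within $o(n^{-1/3})$ of the staircase mechanism. With a helper and a small overhead, we determined the cost of approaching that error up to a constant factor.

The main open question is whether the helper is needed. Staircase noise is not infinitely divisible, so the usual way of dividing noise among identical users does not apply. It would also be interesting to extend the lower bounds to protocols with shared randomness, or with a different randomizer for every user.

# Supplementary Material

## A Missing Proofs from Section 4

### A.1 Rearranging Level Sets: Proof of Lemma 7

We have $\int p\ge2bp(z)$ for every $z$, so $H$ is finite. For $t\in[bH,H)$ and $j\ge0$, let $A_j=\{p>tb^j\}$ and $U_j=[-\theta_j,\theta_j]$. The layer-cake formula gives
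$$p=\int_{bH}^H\sum_jb^j\mathbf 1_{A_j}\,dt,\qquad H\sigma=\int_{bH}^H\sum_jb^j\mathbf 1_{U_j}\,dt.\tag{6}$$

Fix $t$ with $\sum_jb^j\int_{A_j}(1+z^2)\,dz<\infty$. Almost every $t$ has this property. The sets $A_j$ are nonempty, have finite measure, and satisfy $A_j+[-1,1]\subseteq A_{j+1}$. They are therefore bounded. The set $A_{j+1}$ contains $A_j$ and an open unit interval beyond each of its two extremes, so $|A_{j+1}|\ge|A_j|+2$. Thus $e_j=|A_j|-|U_j|$ is nondecreasing.

Writing $z^2-V=(\theta_j^2-V)+(z^2-\theta_j^2)$ gives
$$\int_{A_j}(z^2-V)\,dz=\int_{U_j}(z^2-V)\,dz+(\theta_j^2-V)e_j+\int_{A_j\triangle U_j}|z^2-\theta_j^2|\,dz.$$
Multiply by $b^j$ and sum over $j$. We treat the three terms on the right in turn.

- The first sums to zero by (1).
- Let $j^*$ be the least index with $\theta_j^2\ge V$. By (1), the second sums to $\sum_jb^j(\theta_j^2-V)(e_j-e_{j^*})$, in which every term is nonnegative.
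- In the third, $|z^2-\theta_j^2|=\big||z|-\theta_j\big|(|z|+\theta_j)\ge\theta\,d(z)$.

Hence
$$\int(z^2-V)\sum_jb^j\mathbf 1_{A_j}(z)\,dz\ \ge\ \theta\int d(z)\Big|\sum_jb^j\big(\mathbf 1_{A_j}(z)-\mathbf 1_{U_j}(z)\big)\Big|\,dz.$$
Integrate over $t$, and use (6) and the triangle inequality. ∎

### A.2 From Protocols to Densities: Proof of Lemma 8

Let $p_0(z)=\zeta^{-1}\Pr[\lfloor Z/\zeta\rfloor=\lfloor z/\zeta\rfloor]$. This is the density of a random variable within distance $\zeta$ of $Z$, so
$$\int(z^2-V)p_0\le O(\zeta).\tag{7}$$

If $|z-z'|\le1$, the cells of $z$ and $z'$ coincide or differ by a shift in $\pm\mathcal G$. Lemma 6 and (2) give
$$p_0(z')\ge b'p_0(z)-\frac2{n\zeta}\ge b'p_0(z)-2\zeta^{3/2}.$$
With $\kappa=2\zeta^{3/2}/(1-b')$, this reads $p_0(z')+\kappa\ge b'(p_0(z)+\kappa)$. Integrating over $z'\in[z,z+1]$ shows that $\sup p_0=O(1)$. This proves (a). It also shows that every interval $U$ satisfies
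$$\Big|\Pr[Z\in U]-\int_Up_0\Big|=O(\zeta).\tag{8}$$

We now modify $p_0$ so that Lemma 7 applies. Choose a constant $C$ with $Cb^{|z|}\ge\sup p_0$ whenever $z^2\le2V+1$. Set
$$p_1(z)=\min\{p_0(z)+\kappa,\ Cb^{|z|}\},\qquad p=p_1^{\varepsilon/(\varepsilon+\zeta)}.$$
For $|z-z'|\le1$ we have $p_1(z')\ge b'p_1(z)$, and hence $p(z')\ge bp(z)$.

Write $\|g\|=\int(1+z^2)|g|$. There are three contributions to $p-p_0$.

- Since $p_1\le C$ and $\zeta$ is small, the mean value theorem in the exponent gives $|p-p_1|=O(\zeta\sqrt{p_1})$. So $\|p-p_1\|=O(\zeta)$.
- We have $(p_1-p_0)_+\le\min\{\kappa,Cb^{|z|}\}\le\kappa^{2/3}(Cb^{|z|})^{1/3}$. So $\|(p_1-p_0)_+\|=O(\zeta)$.
- The function $r=(p_0-p_1)_+$ vanishes unless $z^2>2V+1$, and there $z^2-V\ge(1+z^2)/2$.

Together with Lemma 7 and (7), these give
$$0\le\theta\int d\,|p-H\sigma|\le\int(z^2-V)p\le O(\zeta)-\tfrac12\|r\|,$$
where $H=\sup p=O(1)$. Therefore $\|r\|=O(\zeta)$, $\|p-p_0\|=O(\zeta)$ and $\int d\,|p-H\sigma|=O(\zeta)$. With (8), this proves the estimate in (b).

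Finally, by (7) and Markov's inequality, $p_0$ has mass at least $1/2$ on $\{z^2\le2V+1\}$. So $p$ has mass at least $1/4$ there, and $H=\Omega(1)$. ∎

### A.3 Sharp Steps Need Precise Messages: Proof of Lemma 12

Let $X'$ be a conditionally independent copy of $X$ given $Y$. Since $f(Y)$ is a conditional median, for every $t\ge0$,
$$\Pr[|X-f(Y)|>t]\le2\Pr[|X-X'|>t].\tag{9}$$

**Part (a).** Give all users independent uniform inputs. Condition on each user's output, the helper's output and the analyzer's coins. The estimate is then fixed and the inputs remain independent. Hence
$$V+\zeta\ge n\,\mathbb E\,\mathrm{Var}(X\mid Y)=\frac n2\,\mathbb E(X-X')^2.\tag{10}$$
Part (a) follows from (9), (10) and Markov's inequality.

**Part (b).** Let $A\ge1$ be a large constant depending only on $\varepsilon$. No implicit constant below depends on $A$. Put
$$s=A\sqrt\zeta,\qquad\ell=\frac{8s}{\sqrt{\alpha n}}.$$
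Suppose that (b) fails for this $\ell$. By (9) and (10), there is $\ell'=O_\alpha(n^{-1/2})$ such that
$$\Pr[\ell<|X-X'|\le\ell']\ge\alpha/4.$$

Run the experiment with no probe blocks in which the free users have independent uniform inputs $X_i$. Draw each $X_i'$ as above, independently across users, and let $w_i=|X_i-X_i'|/2$. By Chebyshev's inequality, with probability $1-O_\alpha(1/n)$ at least $\alpha n/16$ free users have $2w_i\in(\ell,\ell']$. Their values $w_i^2$ then sum to at least $\alpha n\ell^2/64=s^2$. Let $S$ be the shortest prefix of these users with $\sum_{i\in S}w_i^2\ge s^2$. This sum is at most $s^2+\ell'^2$. On the exceptional event, let $S=\emptyset$.

Condition on $\mathbf h$, every participant's output, the analyzer's coins, and all unordered pairs $\{X_i,X_i'\}$. This fixes $T$ and $S$. By conditional exchangeability,
$$X_i=\frac{X_i+X_i'}2+\xi_iw_i$$
with independent uniform signs $\xi_i$. Condition also on the signs outside $S$. Then $Z=Z_1-\sum_{i\in S}\xi_iw_i$, where $Z_1$ is fixed by the conditioning.

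The Berry–Esseen theorem states that the distribution function of $\sum\xi_iw_i$ is uniformly within $O\big(\sum w_i^3/(\sum w_i^2)^{3/2}\big)$ of that of a centered normal variable with the same variance. Here this error is $O(\ell'/s)$. Changing the variance to $s^2$ costs another $O(\ell'/s)$.

Let $\Gamma$ be an independent standard normal variable, and remove the conditioning. The distribution functions of $Z$ and $Z_1+s\Gamma$ differ by at most
$$O_\alpha\big((n\zeta)^{-1/2}\big)\le\sqrt\zeta,\tag{11}$$
where the inequality holds for large $n$ because $\zeta\sqrt n\ge n^{1/10}$.

For every interval $U$ of length $s$, Lemma 8(a) and (11) give
$$\Pr[Z_1\in U]\le2\Pr\big[Z_1+s\Gamma\in U+[-s,s]\big]=O(s).$$
Let $\varphi_s$ be the density of $s\Gamma$. The density $g(z)=\mathbb E\,\varphi_s(z-Z_1)$ of $Z_1+s\Gamma$ therefore satisfies
$$|g'(z)|\le O(s)\sum_{t\in\mathbb Z}\ \sup_{[ts,(t+1)s]}|\varphi_s'|=O(1/s).$$

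This slope is too small to produce a step. Let $\tau=\sqrt{A\zeta}$, which is at most $\theta/2$ for small $\zeta_0$. Put $U_-=[\theta-2\tau,\theta-\tau]$ and $U_+=[\theta+\tau,\theta+2\tau]$. The bound on $g'$ and (11) give
$$\Pr[Z\in U_-]-\Pr[Z\in U_+]\le O(\tau^2/s+\sqrt\zeta)=O(\sqrt\zeta).$$
On both intervals $d\ge\tau$, while $\sigma=1$ on $U_-$ and $\sigma=b$ on $U_+$. By Lemma 8(b), the same difference is at least
$$(1-b)H\tau-O(\zeta/\tau)\ge\big((1-b)H\sqrt A-O(1)\big)\sqrt\zeta.$$
Since $H=\Omega(1)$, the two bounds contradict each other for large enough $A$. ∎
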